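# A PATH-FOLLOWING METHOD FOR LINEAR OPTIMIZATION WITH AN ITERATION BOUND INDEPENDENT OF THE CENTRALITY OF THE STARTING POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darvay's weighted-path-following method reduces the duality gap of a linear optimization problem from $g$ to $\epsilon$ in $O(\sqrt{\sigma_c n}\log(g/\epsilon))$ Newton steps, where $\sigma_c$ measures how far the starting point is from the central path. Target-following methods need $O(\sqrt n\log(\sigma_c g/\epsilon))$ steps, which is still unbounded near the boundary. We replace $\sigma_c$ by a condition number of the constraint matrix alone, its circuit imbalance $\kappa$. In exact arithmetic, our algorithm takes $\sqrt{n/2}\,\log(g/\epsilon)+O(\sqrt n\log n\log(n\kappa))$ full Newton steps, some of them on auxiliary problems of at most the same size. Under the interior point condition this holds for every feasible primal-dual starting pair, even one on the boundary. For totally unimodular matrices the bound depends only on $n$ and $g/\epsilon$.

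*Mathematics Subject Classification.* 90C05, 90C51.

## 1. Introduction

We study the price that an interior point method (IPM) pays for a badly centered starting point. Consider the linear optimization (LO) problem and its dual

$$(P)\quad \min\{c^Tx : Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty : A^Ty+s=c,\ s\ge 0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m\ge1$ and $n\ge4$. Since $s$ determines $y$, we speak of feasible pairs $(x,s)$.

**Assumption 1** (Interior point condition). Some feasible pair satisfies $x>0$ and $s>0$.

Operations on vectors are coordinatewise, $e$ is the all-one vector, $\|\cdot\|$ is the Euclidean norm, and $\log$ is the natural logarithm. For a strictly feasible starting pair $(x^0,s^0)$ put

$$g=(x^0)^Ts^0,\qquad \sigma_c=\frac{\max(x^0s^0)}{\min(x^0s^0)}.$$

Given $0<\epsilon<g$, we seek a feasible pair with $x^Ts\le\epsilon$.

Darvay [5, Theorem 4.6] finds such a pair in $\lceil\frac52\sqrt{\sigma_c n}\log(g/\epsilon)\rceil$ full Newton steps by following the weighted path through the starting point. Targets that also move towards the central path give the better bound

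$$O\left(\sqrt n\,\log\sigma_c+\sqrt n\,\log\frac g\epsilon\right),\tag{1}$$

due to Jansen et al. [7]; see also [12]. Chua [1] sharpened the cost of centering. Nesterov [9, 10] developed single-phase methods that accept any strictly feasible start. Lee and Sidford [8] replaced $\sqrt n$ by $\sqrt m$ times a polylogarithmic factor. To our knowledge, all these bounds keep a term that grows without limit as the start approaches the boundary. For short-step methods this is unavoidable, as we show in Section 5.

Another line of work, begun by Tardos [13], computes exact optimal solutions with an effort that depends only on $A$. Vavasis and Ye [17] need $O(n^{3.5}\log(n+\bar\chi_A))$ iterations, where $\bar\chi_A=\max_B\|A_B^{-1}A\|$ and $B$ ranges over the bases. Dadush et al. [2] need $O(n^{2.5}\log n\log(n+\bar\chi_A^*))$ iterations, where $\bar\chi_A^*$ is the infimum of $\bar\chi$ over positive column scalings. The framework of [4] makes $O(mn)$ calls to an approximate solver, and [3] treats bounds based on straight line complexity. These methods solve a harder task than ours, and their dependence on the dimension is far above $\sqrt n$.

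We obtain a bound free of $\sigma_c$ that keeps the factor $\sqrt n$, up to logarithms. Let

$$\kappa=\max_B\max_{i,j}\left|(A_B^{-1}A)_{ij}\right|$$

be the *circuit imbalance* of $A$ (see [6]). We have $1\le\kappa\le\bar\chi_A$, and $\kappa=1$ for totally unimodular matrices. Our algorithm does not need to know $\kappa$. By Theorem 4.7 it takes at most

$$\sqrt{\frac n2}\left(\log\frac g\epsilon+25R\log(n\kappa)\right),\qquad R\le 2+\log_2\min\{2n,\ \log_2(2n\sigma_c)\},\tag{2}$$

Newton steps. For a fixed matrix, the dependence on $\sigma_c$ is therefore doubly logarithmic at first, and then it stops growing. Each step costs $O(m^2n)$ exact arithmetic operations, like a dense Newton step for $(P)$ and $(D)$.

Several ingredients are borrowed. The Newton direction is Darvay's, and our second phase is a centering scheme of the type in [7, 12]. The auxiliary problems use the self-dual embedding of Ye, Todd and Mizuno [19] and Ye's rounding by projection [18]. Vavasis and Ye [16] related the complexity of such homogeneous problems to condition numbers of the matrix. Our block decomposition resembles the layers of [17], and our bisection follows the pattern of Tarjan's algorithm for hierarchies of strong components [14]. The new ingredient is a reduction of centering, at all scales together, to $R$ homogeneous problems that do not involve $b$ or $c$.

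## 2. New Search-Directions

We use Newton directions for short moves and a second kind of direction for long moves.

Call an affine subspace $F\subseteq\mathbb R^k\times\mathbb R^k$ *admissible* if it has dimension $k$ and all its directions satisfy $\Delta x^T\Delta s=0$. The equality constraints of $(P)$ and $(D)$ define an admissible space with $k=n$. Let $(x,s)\in F$ be positive, let $v=\sqrt{xs}$, and let $w>0$ be a target. Darvay's direction is the direction of $F$ satisfying

$$\sqrt{\frac sx}\,\Delta x+\sqrt{\frac xs}\,\Delta s=2(w-v).\tag{3}$$

The two terms on the left are orthogonal. Hence the left side is injective on the $k$-dimensional space of directions, and (3) has exactly one solution. The *Newton step to $w$* replaces $(x,s)$ by $(x+\Delta x,s+\Delta s)$.

For the long moves we need a grid of scales. Among the $2n$ numbers $x_i^0$ and $g/s_i^0$, let $t_1$ be the smallest. Let $t_{j+1}$ be the smallest one exceeding $2t_j$, as long as there is one. This gives $t_1<\dots<t_p$ with $p\le2n$. Round $x_i^0$ and $g/s_i^0$ down to grid points $\ell_i$ and $u_i$, respectively. Since $x_i^0s_i^0\le g$, we have

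$$\ell\le u,\qquad \ell\le x^0\le2\ell,\qquad \frac g{2u}\le s^0\le\frac gu.\tag{4}$$

The algorithm shrinks each interval $[\ell_i,u_i]$ to a point, while keeping $x_i$ comparable to $\ell_i$ and $s_i$ comparable to $g/u_i$. All the products $x_is_i$ are then comparable to $g$.

A *cut* is an integer $j$ with $1\le j<p$. It partitions the indices into

$$H_j=\{i:\ell_i\ge t_{j+1}\},\qquad C_j=\{i:\ell_i\le t_j,\ u_i\ge t_{j+1}\},\qquad L_j=\{i:u_i\le t_j\}.$$

The indices in $C_j$ are said to *cross* $j$. A set $J$ of cuts is *separated* if the sets $C_j$, $j\in J$, are nonempty and pairwise disjoint.

Let $J$ be nonempty and separated. Order the columns of $A$ by nonincreasing value of

$$|\{j\in J:t_{j+1}\le\ell_i\}|+|\{j\in J:t_{j+1}\le u_i\}|.$$

If $j$ is the $a$-th smallest element of $J$, this value is at least $2a$ on $H_j$, equal to $2a-1$ on $C_j$, and at most $2a-2$ on $L_j$. So for every $j\in J$ the three sets occur in the order $H_j,C_j,L_j$.

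Let $T=A_B^{-1}A$ be the reduced row echelon form for this order, with rows indexed by their pivot columns. The rows in $B\cap C_j$ vanish on $H_j$, and the rows in $B\cap L_j$ vanish on $H_j\cup C_j$. Put

$$W_j=\ker T_{B\cap C_j,\,C_j}\subseteq\mathbb R^{C_j},\qquad W=\bigoplus_{j\in J}W_j\subseteq\mathbb R^k,\qquad k=\sum_{j\in J}|C_j|\le n.$$

If $B\cap C_j$ is empty, then $W_j=\mathbb R^{C_j}$. For $z\in W$ and $z'\in W^\perp$, define $\xi^j,\zeta^j\in\mathbb R^n$ by

$$\xi^j_{C_j}=z_{C_j},\qquad \xi^j_{B\cap H_j}=-T_{B\cap H_j,\,C_j}\,z_{C_j},\qquad \zeta^j=\sum_{i\in B\cap C_j}z'_i\,T_i^T,\tag{5}$$

where the other coordinates of $\xi^j$ are zero and $T_i$ is row $i$ of $T$. The zero pattern of $T$ gives

$$\begin{aligned}
&\xi^j\in\ker A, &&\xi^j_{L_j}=0, &&\xi^j_{C_j}=z_{C_j}, &&\|\xi^j\|_\infty\le\kappa\|z_{C_j}\|_1,\\
&\zeta^j\in\operatorname{im}A^T, &&\zeta^j_{H_j}=0, &&\zeta^j_{C_j}=z'_{C_j}, &&\|\zeta^j\|_\infty\le\kappa\|z'_{C_j}\|_1.
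\end{aligned}\tag{6}$$

The long directions are

$$\Delta x=\sum_{j\in J}t_{j+1}\,\xi^j,\qquad \Delta s=\sum_{j\in J}\frac g{t_j}\,\zeta^j.\tag{7}$$

We use them with $z,z'\ge0$ and $z+z'>0$. By Tucker's theorem [15], every subspace $W$ admits such vectors $z\in W$, $z'\in W^\perp$. Being orthogonal, they have complementary supports. To compute them we take Newton steps in

$$F_W=\left\{(f+\nu e,\ f'+\nu e): f\in W,\ f'\in W^\perp,\ \nu=1-\frac{e^T(f+f')}k\right\}.$$

This space contains $(e,e)$, and it is admissible. Indeed, the two parts of a direction have inner product $\Delta\nu\,e^T(\Delta f+\Delta f')+k(\Delta\nu)^2=0$. Also, the parametrization is injective, because $\Delta f=\Delta f'=-\Delta\nu\,e$ implies $\Delta f=\Delta f'=0$. Every $(\tilde x,\tilde s)\in F_W$ satisfies

$$\tilde x^T\tilde s=k\nu,\qquad e^T(\tilde x+\tilde s)=k(1+\nu).\tag{8}$$

## 3. The Algorithm

Throughout, $\theta=1/\sqrt{2n}$. We first describe the computation of $z$ and $z'$.

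**Procedure 3.1** *The input is the subspace $W$.*

**begin**

&emsp;$(\tilde x,\tilde s):=(e,e)$; $h:=1$;

&emsp;**repeat**

&emsp;&emsp;$h:=h\exp(-\theta)$; take the Newton step to $he$ in $F_W$;

&emsp;&emsp;$P:=\{i:\tilde x_i\ge\tilde s_i\}$; $Q:=\{i:\tilde x_i<\tilde s_i\}$;

&emsp;&emsp;$z:=$ the orthogonal projection of $\tilde x$ on $\{f\in W:f_Q=0\}$;

&emsp;&emsp;$z':=$ the orthogonal projection of $\tilde s$ on $\{f\in W^\perp:f_P=0\}$;

&emsp;**until** $|z_P-\tilde x_P|\le\tilde x_P/2$ and $|z'_Q-\tilde s_Q|\le\tilde s_Q/2$;

&emsp;**return** $(z,z')/\min(z+z')$;

**end.**

Let $D$ be the largest number of cuts that a single index crosses initially. Let $R$ be the least positive integer with $2^{R-1}\ge D$.

**Algorithm 3.2** *The input is a strictly feasible pair $(x^0,s^0)$ and the accuracy $\epsilon$.*

**begin**

&emsp;$x:=x^0$; $s:=s^0$; $\alpha:=1/2$; compute the grid, $\ell$, $u$ and $R$;

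&emsp;**for** $r:=1$ **to** $R$ **do begin** (first phase)

&emsp;&emsp;$J:=\{j: 2^{R-r}\text{ divides }j,\ C_j\ne\emptyset\}$; if $J=\emptyset$, skip this round;

&emsp;&emsp;form $W$; get $z,z'$ from Procedure 3.1, and $\Delta x,\Delta s$ from (5) and (7);

&emsp;&emsp;$M:=\max\{\sum_{j\in J}\|\xi^j\|_\infty,\ \sum_{j\in J}\|\zeta^j\|_\infty\}$; $\alpha:=\alpha/(2M)$;

&emsp;&emsp;$x:=x+\alpha\Delta x$; $s:=s+\alpha\Delta s$;

&emsp;&emsp;for all $j\in J$ and $i\in C_j$: **if** $z_i>0$ **then** $\ell_i:=t_{j+1}$ **else** $u_i:=t_j$;

&emsp;**end**

&emsp;$w:=\sqrt{xs}$; (second phase)

&emsp;**while** $\min(w)<\max(w)$ **do begin**

&emsp;&emsp;$h:=\min\{\exp(\theta)\min(w),\ \max(w)\}$; $w:=\max\{w,he\}$;

&emsp;&emsp;take the Newton step to $w$;

&emsp;**end**

&emsp;**while** $x^Ts>\epsilon$ **do begin**

&emsp;&emsp;$w:=\exp(-\theta)w$; take the Newton step to $w$;

&emsp;**end**

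**end.**

The space $W$ is the kernel of a block diagonal matrix of full row rank, with at most $m$ rows and $n$ columns. A Newton step in $F_W$ requires the usual Newton system of this matrix with two right-hand sides, followed by one scalar equation for $\Delta\nu$. This step, the two projections, and the Gaussian elimination that opens a round each cost $O(m^2n)$ operations.

## 4. Convergence Analysis

We say that a positive pair is *close to $w$* if $v=\sqrt{xs}$ satisfies

$$v\le w\qquad\text{and}\qquad\|w-v\|_1\le\tfrac12\min(w).$$

The first two lemmas hold in every admissible space of dimension $k\le n$. We begin with an $l_1$ version of the estimate in [5, Lemma 4.2].

**Lemma 4.1** *If $\|w-v\|^2\le\frac34\min(w)^2$, then the Newton step to $w$ gives a pair close to $w$.*

**Proof:** Put $h=\min(w)$, $d=\sqrt{x/s}$ and $q=\frac12(\Delta x/d-d\,\Delta s)$. By (3) and orthogonality, $\|q\|=\|w-v\|$, and the new pair is

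$$x_+=d(w+q),\qquad s_+=(w-q)/d.$$

It is positive because $\|q\|<h$. Moreover, $v_+=\sqrt{w^2-q^2}$ satisfies $\frac h2e\le v_+\le w$. Hence

$$\|w-v_+\|_1=\sum_i\frac{q_i^2}{w_i+(v_+)_i}\le\frac{3h^2/4}{3h/2}=\frac h2.\qquad\blacksquare$$

Next we check that both target updates preserve closeness.

**Lemma 4.2** *Let $(x,s)$ be close to $w$, and let $h=\min(w)$. Suppose that either*

*(a) $w_+=\max\{w,h_+e\}$ with $h\le h_+\le h\exp(\theta)$, or*

*(b) $w=he$ and $w_+=h_+e$ with $h_+=h\exp(-\theta)$.*

*Then the Newton step to $w_+$ gives a pair close to $w_+$.*

**Proof:** In both cases $\min(w_+)=h_+$. Put $\delta=h_+-h$ and $a=\|w-v\|_1\le h/2$. We have $0\le w_+-w\le\delta e$ in case (a), and $w_+-w=\delta e$ in case (b). Since $w-v\ge0$, both cases give

$$\|w_+-v\|^2\le n\delta^2+2\delta a+a^2.$$

By Lemma 4.1 it suffices to bound the right side by $\frac34h_+^2$. It is convex in $a$, so we check the two endpoints.

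Let $a=0$. Since $\theta\le1/\sqrt8$, we have $|\delta|/h_+\le\exp(\theta)-1\le1.21\,\theta$. Thus $n\delta^2\le\frac34h_+^2$.

Let $a=h/2$. The required inequality is then equivalent to $(n-\frac34)\delta^2\le\frac12hh_+$. It follows from

$$\frac{\delta^2}{hh_+}\le2\cosh\theta-2\le\theta^2(1+\theta^2)$$

and

$$\left(n-\tfrac34\right)\theta^2(1+\theta^2)=\tfrac12\left(1-\tfrac3{4n}\right)\left(1+\tfrac1{2n}\right)\le\tfrac12.\qquad\blacksquare$$

We can now count the steps of the second phase.

**Lemma 4.3** *Suppose that the second phase starts from a feasible pair with $\omega_-e\le xs\le\omega_+e$, where $\omega_->0$ and $n\omega_+\ge\epsilon$. Then it stays strictly feasible and stops after at most*

$$\sqrt{\frac n2}\,\log\frac{n\,\omega_+^2}{\omega_-\,\epsilon}+2$$

*Newton steps.*

**Proof:** The pair starts close to $w$, and it remains so by Lemma 4.2. The first loop takes at most $\lceil\frac1{2\theta}\log(\omega_+/\omega_-)\rceil$ steps and ends with $w=he$, where $h^2\le\omega_+$. After $i$ steps of the second loop,

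$$x^Ts\le\|w\|^2\le n\omega_+\exp(-2i\theta).$$

So that loop takes at most $\lceil\frac1{2\theta}\log(n\omega_+/\epsilon)\rceil$ steps. Finally, $\frac1{2\theta}=\sqrt{n/2}$. ■

A nonzero vector of a subspace is *elementary* if its support is minimal. We use the conformal decomposition theorem [11]: every vector $a$ of a subspace is a sum of elementary vectors $f$ of that subspace such that $f_i\ne0$ implies $f_ia_i>0$. The next lemma collects standard properties of $\kappa$ (see [6]); we include the proof.

**Lemma 4.4** *If $f$ is an elementary vector of $\ker A$, $\operatorname{im}A^T$, $W$ or $W^\perp$, then $\|f\|_\infty\le\kappa|f_i|$ whenever $f_i\ne0$.*

**Proof:** For $\ker A$, the columns in the support of $f$ other than $i$ are independent. They extend to a basis $B'$ not containing $i$, and $f_{B'}=-f_iA_{B'}^{-1}A_i$.

For $\operatorname{im}A^T$, minimality shows that the columns outside the support have rank $m-1$. Choose $m-1$ independent ones and add column $i$ to get a basis $B'$. Then $f$ is $f_i$ times a row of $A_{B'}^{-1}A$.

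For the other two spaces, (6) and the zero pattern of $T$ give

$$W_j=\{\xi_{C_j}:\xi\in\ker A,\ \xi_{L_j}=0\},\qquad W_j^\perp=\{\zeta_{C_j}:\zeta\in\operatorname{im}A^T,\ \zeta_{H_j}=0\}.$$

An elementary vector $f$ of $W$ lies in a single $W_j$. Write $f=\xi_{C_j}$ as above, and decompose $\xi$ conformally in $\ker A$. Every summand vanishes on $L_j$, so its restriction to $C_j$ lies in $W_j$. The support of this restriction is contained in that of $f$, so the restriction is a multiple of $f$. At least one of these multiples is nonzero, and the bound for $f$ follows. The same argument applies to $W^\perp$. ■

This yields a bound for the auxiliary problem in which the grid plays no role.

**Lemma 4.5** *Procedure 3.1 stops after at most $7\sqrt{n/2}\,\log(n\kappa)$ Newton steps. It returns nonnegative vectors $z\in W$ and $z'\in W^\perp$ with complementary supports, and*

$$z+z'\ge e,\qquad \|z\|_1\le24n^2\kappa,\qquad\|z'\|_1\le24n^2\kappa.$$

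**Proof:** By Lemma 4.2 every iterate is close to $he$, so $\frac14h^2e\le\tilde x\tilde s\le h^2e$. By (8), $0<\nu\le h^2\le1$ and $e^T(\tilde x+\tilde s)\le2n$.

Let $P^*$ and $Q^*$ be the supports of the two vectors in Tucker's theorem. For $i\in P^*$, conformal decomposition gives an elementary vector $f\ge0$ of $W$ with $f_i>0$. Since $\tilde s-\nu e\in W^\perp$, Lemma 4.4 yields

$$f_i\tilde s_i\le f^T\tilde s=\nu\,e^Tf\le n\kappa h^2f_i.$$

Together with the symmetric argument, this shows

$$\tilde s_i\le n\kappa h^2,\quad \tilde x_i\ge\frac1{4n\kappa}\quad(i\in P^*),\qquad\quad \tilde x_i\le n\kappa h^2,\quad \tilde s_i\ge\frac1{4n\kappa}\quad(i\in Q^*).\tag{9}$$

Suppose that the stopping test holds. Then $z$ and $z'$ are nonnegative, with supports $P$ and $Q$. Orthogonality to Tucker's vectors gives $P\cap Q^*=Q\cap P^*=\emptyset$, so $P=P^*$ and $Q=Q^*$. Before the final normalization, (9) gives $\min(z+z')\ge1/(8n\kappa)$, and both $l_1$ norms are at most $3n$. The output therefore has the stated properties.

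We show that the test holds once $h^2\le1/(8n^4\kappa^3)$. In that case (9) gives $P=P^*$ and $Q=Q^*$. The vector $a=\tilde x-\nu e\in W$ satisfies $\|a_Q\|_1\le n^2\kappa h^2$. Decompose $a$ conformally and delete the summands whose support meets $Q$. Each deleted summand $f$ has $\|f\|_\infty\le\kappa\|f_Q\|_1$, and by conformity the numbers $\|f_Q\|_1$ add up to $\|a_Q\|_1$. What remains is a vector of $W$ that vanishes on $Q$. Consequently

$$\|z-\tilde x\|\le\sqrt n\,(h^2+n^2\kappa^2h^2)\le n^3\kappa^2h^2\le\frac1{8n\kappa}.$$

The same bound holds for $\|z'-\tilde s\|$, so the test holds by (9). The number of steps is thus at most

$$\left\lceil\sqrt{n/2}\,\log(8n^4\kappa^3)\right\rceil\le7\sqrt{n/2}\,\log(n\kappa).\qquad\blacksquare$$

The following lemma is the core of the analysis. One round may increase a coordinate by an arbitrarily large factor, yet it loses only a polynomial factor in the comparison between the iterate and the intervals.

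**Lemma 4.6** *In each round the set $J$ is separated. After round $r$, no index crosses a cut divisible by $2^{R-r}$, the pair $(x,s)$ is feasible, and*

$$\alpha\ell\le x\le2^{r+1}\ell,\qquad \alpha\frac gu\le s\le2^{r+1}\frac gu,\qquad \frac12(n\kappa)^{-5r}\le\alpha\le\frac12.\tag{10}$$

**Proof:** The cuts crossed by one index are consecutive integers. In round 1 there are at most $2^{R-1}$ of them, so at most one belongs to $J$. In round $r>1$, an index crossing two multiples of $2^{R-r}$ would cross a multiple of $2^{R-r+1}$, which is excluded by induction. Hence $J$ is separated. The update of $\ell$ and $u$ keeps $\ell\le u$, only shrinks the intervals, and empties $C_j$ for every $j\in J$. This proves the claims about cuts.

By (4), the inequalities (10) hold for $r=0$, and a skipped round preserves them. Consider a round $r$ that is not skipped, and mark the new values by $+$. From (6) and Lemma 4.5,

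$$2\le2M\le48n^2\kappa^2\le(n\kappa)^5.$$

This gives the bounds on $\alpha^+=\alpha/(2M)$. The equality constraints are preserved by (6).

Fix $i$, and split the change $\alpha^+\sum_{j\in J}t_{j+1}\xi^j_i$ of $x_i$ into three parts.

- The cuts with $i\in L_j$ contribute nothing.
- The cuts with $i\in H_j$ have $t_{j+1}\le\ell_i$. Together they contribute at most $\alpha^+M\ell_i=\alpha\ell_i/2\le x_i/2$ in absolute value.
- At most one cut has $i\in C_j$. It contributes $\alpha^+t_{j+1}z_i$, where $z_i=0$ or $1\le z_i\le M$.

If the third part is absent or zero, then $\ell_i$ is unchanged and

$$\alpha^+\ell_i\le\tfrac12x_i\le x_i^+\le\tfrac32x_i\le2^{r+1}\ell_i.$$

Otherwise $\ell_i^+=t_{j+1}>\ell_i$, and

$$\alpha^+\ell_i^+\le x_i^+\le\tfrac32\,2^r\ell_i+\tfrac\alpha2\,\ell_i^+\le2^{r+1}\ell_i^+.$$

The argument for $s_i$ is symmetric. The cuts with $i\in H_j$ contribute nothing. Those with $i\in L_j$ have $g/t_j\le g/u_i$ and together contribute at most $s_i/2$ in absolute value. A cut with $i\in C_j$ contributes $\alpha^+z_i'\,g/t_j$, which is nonzero exactly when $u_i$ is replaced by $t_j$. This proves (10), and in particular nonnegativity. ■

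Combining the two phases gives the main result.

**Theorem 4.7** *Let $n\ge4$, let $(x^0,s^0)$ be strictly feasible, and let $0<\epsilon<(x^0)^Ts^0$. Algorithm 3.2 returns a strictly feasible pair with $x^Ts\le\epsilon$. The total number of Newton steps, including those of Procedure 3.1, is at most*

$$\sqrt{\frac n2}\left(\log\frac{(x^0)^Ts^0}\epsilon+25R\log(n\kappa)\right),$$

*where the number of rounds satisfies*

$$R\le2+\log_2\min\{2n,\ \log_2(2n\sigma_c)\}\le\log_2(8n).$$

**Proof:** By Lemma 4.5 the first phase takes at most $7R\sqrt{n/2}\,\log(n\kappa)$ Newton steps. After round $R$ no index crosses any cut, so $\ell=u$. By (10), Lemma 4.3 applies with

$$\omega_-=\tfrac14(n\kappa)^{-10R}g,\qquad\omega_+=4^{R+1}g.$$

Since $n\ge4$ and $R\ge1$,

$$\frac{n\,\omega_+^2}{\omega_-\,\epsilon}=64\,n\,16^R(n\kappa)^{10R}\,\frac g\epsilon\le(n\kappa)^{16R}\,\frac g\epsilon.$$

Adding the two phases and using $2\le2R\sqrt{n/2}\,\log(n\kappa)$ gives the iteration bound.

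There are fewer than $2n$ cuts, so $D<2n$. Since $t_{j+1}>2t_j$, (4) also gives

$$2^D\le\max_i\frac{u_i}{\ell_i}\le\frac{2g}{\min(x^0s^0)}\le2n\sigma_c.$$

Either $R=1$ or $2^{R-2}<D$, and the bound on $R$ follows. ■

The algorithm also works from the boundary, where (1) gives no bound. No interior point has to be known.

**Corollary 4.8** *Suppose that Assumption 1 holds and $n\ge4$. Let $(x^0,s^0)$ be any feasible pair with $(x^0)^Ts^0>\epsilon>0$. Run Algorithm 3.2 with the conventions $g/0=\infty$, $g/\infty=0$ and $\infty\cdot0=0$. It returns a strictly feasible pair with $x^Ts\le\epsilon$ within the iteration bound of Theorem 4.7, with $R\le\log_2(8n)$.*

**Proof:** The grid may now begin with $0$ and end with $\infty$. Positive finite numbers are still rounded to positive finite grid points. Thus (4) holds, and initially $\ell_i<\infty$ and $u_i>0$ for all $i$.

Suppose that these two properties and (10) hold before a round, and let $j\in J$ have $t_j=0$. Then $L_j=\emptyset$, so $\zeta^j$ is nonnegative and supported on $C_j$. On $C_j$ we have $\ell_i=0$ and hence $x_i=0$. If $\bar x$ is strictly feasible for $(P)$, then $\zeta^j\in\operatorname{im}A^T$ gives

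$$(\zeta^j)^T\bar x=(\zeta^j)^Tx=0,$$

so $\zeta^j=0$. In the same way, a strictly feasible dual solution shows that $\xi^j=0$ if $t_{j+1}=\infty$.

Therefore (7) is finite, no $u_i$ becomes $0$, and no $\ell_i$ becomes $\infty$. The proof of Lemma 4.6 applies unchanged. At the end of the first phase $\ell=u$ is positive and finite, and we conclude as in Theorem 4.7, using $D<2n$. ■

## 5. Conclusion

Under the interior point condition, a feasible starting pair costs at most $O(\sqrt n\log n\log(n\kappa))$ Newton steps beyond the term $\sqrt{n/2}\,\log(g/\epsilon)$, however badly it is centered. For totally unimodular matrices, including those of network flow problems, the total is

$$O\left(\sqrt n\,\log^2n+\sqrt n\,\log\frac g\epsilon\right)$$

for arbitrary real $b$ and $c$. In general, [2] computes in $O(m^2n^2+n^3)$ operations a column scaling with $\bar\chi\le n(\bar\chi_A^*)^3$. Such a scaling leaves the products $x_is_i$ unchanged. After this preprocessing, $\log(n\kappa)$ in (2) may be replaced by $O(\log(n\bar\chi_A^*))$.

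Short steps cannot achieve these bounds, even when $\kappa=1$. Minimize $x_n$ subject to $x_i+x_n=1$ for $i<n$ and $x\ge0$. For $0<\delta<\frac12$, start from

$$x^0=(\delta,\dots,\delta,1-\delta)^T,\qquad s^0=\left(\tfrac1{n-1},\dots,\tfrac1{n-1},2\right)^T.$$

Here $g=2-\delta$, and a gap of at most $\frac12$ forces $x_1\ge\frac12$. A feasible step with $\|\Delta x/x\|\le1$ multiplies $x_1$ by at most $1+1/\sqrt{n-1}$. At least $\sqrt{n-1}\,\log\frac1{2\delta}$ such steps are therefore needed, whereas (2) stays bounded as $\delta\to0$.

The bound (2) improves the centering term of (1) when $\log\sigma_c$ is large compared with $R\log(n\kappa)$. In the other cases little need be lost. By Lemma 4.3, the second phase alone takes at most $\sqrt{n/2}\,\log(\sigma_c^2g/\epsilon)+2$ steps from a strictly feasible start. One may abandon the first phase when it has used this many steps, and otherwise continue from whichever of the two pairs has the smaller bound in Lemma 4.3. This attains the better of the two estimates within a factor of two.

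We have not improved the order of the term $\sqrt n\log(g/\epsilon)$, and our bound does depend on the matrix. We leave open whether the factor $R$ can be removed.
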